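\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\CV}{\mathrm{CVaR}}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{How Far Should an Index Look Ahead?\\ A conservation-law approach to time-varying holding costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multiclass M/M/1 queue, let each job accrue cost at a rate that is non-decreasing in its age and grows at most polynomially. The generalized $c\mu$ rule and the recent Whittle index of Li, Gurushankar, Harchol-Balter and Scheller-Wolf are index policies for this problem. We ask which index policy is best at a fixed load.

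For any number of classes with a common service rate, we prove that index policies obey a conservation law for response time \emph{tails}, and that this law is tight up to a square-root term. It yields a new index, computed from a deterministic convex program. Its cost is within a factor $e^{O(1+\sqrt L)}$ of the best index policy, where $L$ is a logarithmic measure of the steepness of the costs and the constant depends only on the load. For delay costs of degree $p$ the factor is $e^{O(\sqrt p)}$, whereas the generalized $c\mu$ rule and the Whittle index can lose $e^{\Omega(p)}$.

For two classes with arbitrary service rates, we determine the best non-decreasing index policy exactly. Finally, we show that the best index policy can cost arbitrarily many times more than an unrestricted policy.
\end{abstract}

\section{Introduction}

A single server faces $k$ classes of jobs. A class $i$ job that has been in the system for time $t$, its \emph{age}, accrues cost at rate $c_i(t)$. Minimizing the long-run average cost is a problem that goes back to Van Mieghem \cite{vm}. Following Li, Gurushankar, Harchol-Balter and Scheller-Wolf \cite{li}, we call it the Time-Varying Holding Cost (TVHC) problem.

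Throughout, class $i$ has Poisson arrivals of rate $\lambda_i>0$ and exponential sizes of rate $\mu_i$. The load is $\rho<1$ and preemption is free. Each $c_i$ is non-negative, non-decreasing and of at most polynomial growth. An \emph{index policy} assigns a number $V_i(t)$ to a class $i$ job of age $t$ and serves the job with the largest number. The goal set in \cite{li} is to solve the TVHC problem within this class of policies, and we pursue the same goal.

\subsection{The generalized $c\mu$ rule and the Whittle index}

The generalized $c\mu$ rule uses the index $\mu_ic_i(t)$ and is optimal in the diffusion limit \cite{vm}. At a fixed load it reacts too late to an approaching deadline. Aalto's index \cite{aalto} (see also \cite{aalto2}) evaluates $c_i$ one service time into the future. Li et al.\ translate the problem to a restless multi-armed bandit (R-MAB) whose arms track the oldest job of each class, and obtain the Whittle index
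\begin{equation}\label{eq:whittle}
W_i(t)=\mu_i\,\E[c_i(t+X_i)],\qquad X_i\sim\Exp(\mu_i-\lambda_i).
\end{equation}
This index performs well in their simulations, but they prove no guarantee at a fixed load. In \eqref{eq:whittle}, each class looks ahead as though it were alone in the system.

\subsection{Prior work on optimality}

Gurushankar et al.\ \cite{look} prove that \eqref{eq:whittle} is the best non-decreasing index when there are two classes and one of them has a constant holding cost. They ask how large the gap between the best index policy and the best policy can be.

When all holding costs are constant, only mean response times matter. The problem is then solved by conservation laws \cite{k65,cm,sy}, which we review in Section~\ref{sec:tutorial}. For tails, Stolyar and Ramanan \cite{sr} show that a linear index, which is Kleinrock's delay-dependent rule \cite{k64}, maximizes the smallest weighted decay rate. A single decay rate per class does not determine the cost when there are several deadlines with very different penalties. For queue-length costs, Atar and Saha \cite{as} prove that the generalized $c\mu$ rule is optimal at the moderate deviation scale, and remark that this should not be expected for large deviations.

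\subsection{Our approach and contributions}

We first treat \emph{any number of classes with a common service rate}. We translate every index policy to a fluid queue with deterministic arrivals (Section~\ref{sec:fluid}), and use the translation to prove two matching results.

Theorem~\ref{thm:law} is a conservation law for tails. Roughly, it says the following about the response time quantiles of an index policy: each further factor $e$ in tail probability costs a vector of extra delays, and these vectors must obey the classical conservation law for \emph{means}. Theorem~\ref{thm:achieve} is the converse. Every sequence of such vectors is realized by an explicit index policy, up to a square-root term in the exponent.

Together they reduce the choice of an index to a convex program. With $\ell=1+\ln\frac1{1-\rho}$, the resulting policy satisfies (Corollary~\ref{cor:main})
\[
\cost\le e^{\,2\ell+\sqrt{8\ell L}}\cdot(\text{cost of the best index policy}),
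\]
where $L$, defined in \eqref{eq:L}, measures how steep the costs are. The bound has no other dependence on $k$, and the cost functions may cross each other arbitrarily. It is informative for steep costs and is not a small constant for mild ones. For the weighted $p$-norm of response time, it makes our policy $(1+O(1/\sqrt p))$-optimal among index policies at any fixed load. The three earlier indices can all stay more than $14\%$ above that optimum as $p\to\infty$ (Section~\ref{sec:compare}).

For \emph{two classes with arbitrary service rates}, Theorem~\ref{thm:two} solves the R-MAB of \cite{li} exactly, and shows that its solution is an index policy. This removes the constant-cost restriction of \cite{look}. For two deadlines, or two affine holding costs, the optimal index has the form \eqref{eq:whittle} with the \emph{same} lookahead for both classes (Corollary~\ref{cor:two}).

Finally, Theorem~\ref{thm:gap} answers the question of \cite{look} in the worst case. The ratio between the best index policy and the best policy is unbounded, even for two classes with a common service rate.

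\section{Tutorial on Conservation Laws}\label{sec:tutorial}

Except in Section~\ref{sec:two} and Appendix~\ref{app:two}, all classes have service rate $\mu$. For $A\subseteq[k]$ let
\[
\lambda(A)=\sum_{i\in A}\lambda_i,\qquad f(A)=\frac{\lambda(A)}{\mu-\lambda(A)}.
\]
Thus $f(A)$ is the mean number of jobs from $A$ when these classes have top priority. The achievable vectors of mean response times form the polytope \cite{cm,sy}
\[
\mathcal P=\Big\{w:\ \sum_{i\in A}\lambda_iw_i\ge f(A)\ \text{for all }A,\ \text{with equality for }A=[k]\Big\}.
\]
Since $f$ is supermodular, Edmonds' greedy algorithm \cite{ed} gives, for every vector $\pi\ge0$,
\begin{equation}\label{eq:greedy}
\min_{w\in\mathcal P}\sum_i\pi_i\lambda_iw_i=\int_0^\infty f(\{i:\pi_i>u\})\,du.
\end{equation}
The constraints for $\{i\}$, $[k]\setminus\{i\}$ and $[k]$ imply
\begin{equation}\label{eq:w}
\frac1\mu\le w_i\le\frac1{\mu(1-\rho)^2}\qquad(w\in\mathcal P).
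\end{equation}

We measure tails by the conditional value at risk \cite{ru}. For $s\ge0$,
\begin{equation}\label{eq:cvar}
\CV_s(X)=\inf_{d\in\mathbb R}\big\{d+e^s\,\E(X-d)^+\big\}
\end{equation}
is the mean of the worst $e^{-s}$ fraction of the outcomes of $X$. It is non-decreasing in $s$, subadditive and positively homogeneous in $X$, and $\CV_0(X)=\E X$.

\section{Translation to a Fluid Queue}\label{sec:fluid}

\subsection{The TVHC problem}

Let $C_i(t)=\int_0^tc_i$ be the accumulated delay cost, and let $T_i$ be the stationary response time of class $i$. The objective is
\[
\cost=\sum_i\lambda_i\,\E[C_i(T_i)].
\]
Index functions are measurable, and need not be monotone unless we say so. Ties go to the older job, and then to the lower class number. We write $\OPT$ for the infimum of $\cost$ over all \emph{index} policies. We assume that some $c_i$ is not identically zero, so that $\OPT>0$.

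\subsection{Translation to a queue with deterministic arrivals}

In the \emph{fluid queue}, class $i$ fluid arrives at the constant rate $\lambda_i$ and ages just as jobs do. A Poisson clock ticks at rate $\mu$. At each tick we draw an independent $\xi\sim\Exp(1)$ and remove the $\xi$ units of fluid of highest priority, or all the fluid if there is less.

Let $q_i$ be the amount of class $i$ fluid, and let $q(A)=\sum_{i\in A}q_i$. The total $q([k])$ does not depend on the policy. It is a reflected L\'evy process with no upward jumps, and its stationary law is exponential with mean $f([k])$. The fluid queue regenerates whenever it empties, and we work with its stationary version.

The next lemma uses the fact that jobs which have not yet influenced the schedule remain Poisson. The same fact underlies the maximum priority process of \cite{stz} and the R-MAB of \cite{li}.

\begin{lemma}[Translation]\label{lem:fluid}
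Run the same index policy in the original queue and in the fluid queue. Then $\lambda_i\CV_s(T_i)\ge\CV_s(q_i)$ for all $i$ and $s\ge0$. If the index functions are non-decreasing, then $T_i$ has the law of $q_i/\lambda_i$.
\end{lemma}

\begin{proof}
In the original queue, let the job in service depart at each tick. Call a pair (class, arrival time) a \emph{position}. The jobs form a Poisson process of positions with intensity $\nu(\{i\}\times da)=\lambda_i\,da$.

We maintain a set $U$ of unexplored positions. A position joins $U$ at its arrival time. At a tick, we explore $U$ in decreasing order of priority until we meet a job, and delete the explored part together with that job. This is the job that departs, so the jobs present are always exactly the points in $U$.

Suppose that, given the clock and the exploration so far, the points outside the explored region are Poisson with intensity $\nu$. Since $\nu$ has no atoms, the next exploration covers mass $\min\{\xi,\nu(U)\}$, with $\xi\sim\Exp(1)$ independent of the past. (If no job is met, define $\xi$ as $\nu(U)$ plus an independent exponential.) The points left unexplored are again Poisson. By induction this holds at all times, and $U$, measured by $\nu$, evolves as the fluid queue.

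Hence the mean number of class $i$ jobs older than $d\ge0$ equals the mean amount of class $i$ fluid older than $d$. The former is $\lambda_i\E(T_i-d)^+$ by Little's law. At most $\lambda_id$ units of class $i$ fluid are younger than $d$, so
\[
\lambda_i\E(T_i-d)^+\ge\E(q_i-\lambda_id)^+.
\]
The case $d=0$ extends this to $d<0$, and \eqref{eq:cvar} gives the first claim. A non-decreasing index removes the oldest fluid of each class first. Then equality holds for every $d$, which gives the second claim.
\end{proof}

\subsection{A balance equation}

For $a>-1$, let $g_a(x)=x^a/\Gamma(a+1)$ for $x>0$, and $g_a(x)=0$ for $x\le0$.

\begin{lemma}[Balance]\label{lem:balance}
Let $(X,r)$ be a stationary process that does not anticipate the clock, where $X$ has all moments and $r\in[0,1)$ is piecewise constant. Suppose that $X$ increases at rate $\mu r$ between ticks, and that at a tick it falls by at most an $\Exp(1)$ variable $\xi$ independent of the past. Then for $a>0$,
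\[
\E[r\,g_{a-1}(X)]\le\E[(1-r)\,g_a(X)].
\]
Equality holds if each tick replaces $X$ by $(X-\xi)^+$.
\end{lemma}

\begin{proof}
The function $\varphi=g_a+g_{a+1}$ is non-decreasing, with $\varphi'=g_{a-1}+g_a=g_a'+g_a$. Therefore
\[
\varphi(x)-\E\varphi(x-\xi)=\int_{-\infty}^xe^{-(x-u)}\varphi'(u)\,du=g_a(x).
\]
The mean rate at which $\varphi(X)$ rises is $\mu\E[r(g_{a-1}+g_a)(X)]$. Ticks see time averages, so the mean rate at which it falls is at most $\mu\E[g_a(X)]$, with equality in the stated case. The two rates agree by stationarity.
\end{proof}

\section{Derivation of the Index}\label{sec:index}

We prove the conservation law in Section~\ref{sec:law} and restate it in terms of \emph{profiles} in Section~\ref{sec:profiles}. Section~\ref{sec:achieve} turns a profile into an index policy, and Section~\ref{sec:choose} chooses the profile.

\subsection{A conservation law for tails}\label{sec:law}

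\begin{theorem}[Tail conservation law]\label{thm:law}
Suppose that all classes have the same service rate. For every index policy, every $A\subseteq[k]$ and all $s_i\ge0$,
\begin{equation}\label{eq:law}
\sum_{i\in A}\lambda_i\,\CV_{s_i}(T_i)\ \ge\ f(A)+\int_0^\infty f(\{i\in A:s_i>s\})\,ds.
\end{equation}
\end{theorem}

Setting every $s_i=0$ gives the inequalities that define $\mathcal P$.

\begin{proof}
Fix a non-empty $B\subseteq[k]$ and let $h(d)=\E(q(B)-d)^+$. Apply Lemma~\ref{lem:balance} with $X=q(B)-d$, $r=\lambda(B)/\mu$ and $a=1$. Since $h'(d)=-\P[q(B)>d]$ almost everywhere, we get
\begin{equation}\label{eq:mrl}
h(d)\ge f(B)\,\P[q(B)>d],\qquad\text{and hence}\qquad h(d+\sigma f(B))\ge e^{-\sigma}h(d)\quad(\sigma\ge0).
\end{equation}
Take $d=0$ in the first inequality, noting that $q(B)>0$ almost surely, and substitute the second into \eqref{eq:cvar}. This gives
\begin{equation}\label{eq:speed}
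\CV_0(q(B))\ge f(B),\qquad \CV_{s+\sigma}(q(B))\ge\CV_s(q(B))+\sigma f(B).
\end{equation}
Relabel so that $A=[n]$ and $s_1\ge\dots\ge s_n$, and put $s_{n+1}=0$. By subadditivity and \eqref{eq:speed},
\begin{align*}
\sum_{j=1}^n\CV_{s_j}(q_j)
&\ge\sum_{j=1}^n\big(\CV_{s_j}(q([j]))-\CV_{s_j}(q([j-1]))\big)\\
&=\CV_0(q([n]))+\sum_{j=1}^n\big(\CV_{s_j}(q([j]))-\CV_{s_{j+1}}(q([j]))\big)\\
&\ge f([n])+\sum_{j=1}^n(s_j-s_{j+1})f([j]).
\end{align*}
The last line is the right side of \eqref{eq:law}. Lemma~\ref{lem:fluid} completes the proof.
\end{proof}

\subsection{Profiles}\label{sec:profiles}

\begin{definition}[Profile]
Given vectors $w(0),w(1),\ldots\in\mathcal P$, the corresponding profile is the family of functions
\[
t_i(s)=\int_0^sw_i(\lfloor u\rfloor)\,du,\qquad s\ge0.
\]
Its profile policy is the index policy with $V_i=t_i^{-1}$.
\end{definition}

We think of $t_i(s)$ as a target for the response time that a class $i$ job exceeds with probability $e^{-s}$. The profile policy serves the job whose age is most unusual relative to its target.

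\begin{lemma}[Every index policy has a profile below it]\label{lem:profile}
For every index policy there is a profile with $t_i(s)\le\CV_s(T_i)$ for all $i$ and $s\ge0$.
\end{lemma}

\begin{proof}
It suffices to find vectors $w(n)\in\mathcal P$ with $\sum_{n=0}^jw_i(n)\le\CV_j(T_i)$ for all integers $j\ge0$, because then $t_i(s)\le t_i(\lfloor s\rfloor+1)\le\CV_s(T_i)$. By compactness we may restrict to $j\le N$.

If this finite system has no solution, there are multipliers $z_{ij}\ge0$ such that, with $\pi_i(n)=\sum_{j=n}^Nz_{ij}$,
\[
\sum_{i,j}z_{ij}\lambda_i\CV_j(T_i)<\sum_{n=0}^N\min_{w\in\mathcal P}\sum_i\pi_i(n)\lambda_iw_i
=\int_0^\infty\sum_{n=0}^Nf(\{i:\pi_i(n)>u\})\,du.
\]
The equality is \eqref{eq:greedy}. For each $u$, let $A=\{i:\pi_i(0)>u\}$, and for $i\in A$ let $s_i=\max\{n:\pi_i(n)>u\}$. The integrand is then the right side of \eqref{eq:law}, so it is at most $\sum_{i\in A}\lambda_i\CV_{s_i}(T_i)$. The set of $u$ with $i\in A$ and $s_i=j$ has length $z_{ij}$. Integrating over $u$ contradicts the strict inequality.
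\end{proof}

\subsection{Every profile is nearly achievable}\label{sec:achieve}

\begin{theorem}[Achievability]\label{thm:achieve}
Suppose that all classes have the same service rate, and let $\ell=1+\ln\frac1{1-\rho}$. For every profile, the profile policy satisfies
\[
\P[T_i>t_i(s)]\le e^{-s+2\sqrt{\ell s}}\qquad\text{for all }i\text{ and }s\ge0.
\]
\end{theorem}

\begin{proof}
In the fluid queue, define
\[
O_s=\sum_i(q_i-\lambda_it_i(s))^+,\qquad A_s=\{i:q_i>\lambda_it_i(s)\},\qquad r=\lambda(A_s)/\mu.
\]
Here $O_s$ is the amount of fluid with index above $s$. We compare how $O_s$ changes with time and how it changes with $s$. Write $g_a$ for $g_a(O_s)$, and let $m_a(s)=\E g_a$.

\emph{Change with time.} Between ticks, $O_s$ grows at rate $\mu r$. The fluid it counts is removed first, so a tick replaces it by $(O_s-\xi)^+$. By Lemma~\ref{lem:balance},
\begin{equation}\label{eq:bal}
\E[rg_{a-1}]=\E[(1-r)g_a]\qquad(a>0).
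\end{equation}

\emph{Change with $s$.} Since $w(\lfloor s\rfloor)\in\mathcal P$, we have $-\partial_sO_s\ge f(A_s)=r+r^2/(1-r)$ almost everywhere. Hence, for $a>0$,
\[
-m_a'\ge\E[rg_{a-1}]+\E\Big[\frac{r^2}{1-r}\,g_{a-1}\Big].
\]
We have $g_a^2=\frac{a+1}a\,g_{a-1}g_{a+1}$, so Cauchy--Schwarz gives
\[
\E[rg_a]^2\le\frac{a+1}a\,\E\Big[\frac{r^2}{1-r}\,g_{a-1}\Big]\,\E[(1-r)g_{a+1}].
\]
By \eqref{eq:bal}, the last factor equals $\E[rg_a]$. In particular $\E[rg_a]\le\min\{m_a,m_{a+1}\}$. Combining these facts,
\begin{equation}\label{eq:ode}
-m_a'\ \ge\ \E[(1-r)g_a]+\frac a{a+1}\E[rg_a]\ \ge\ m_a-\frac{\min\{m_a,m_{a+1}\}}{a+1}.
\end{equation}
Integrating over an interval and letting $a\downarrow0$ shows that \eqref{eq:ode} also holds, in integrated form, for $m_0(s)=\P[O_s>0]$.

\emph{Solving the inequalities.} Put $n_a(s)=e^sm_a(s)$, so that $n_a'\le\min\{n_a,n_{a+1}\}/(a+1)$. Fix an integer $b\ge1$ and let $K=(1-\rho)^{-(b-1)}$. Since $O_0=q([k])$ is exponential, $n_a(0)=f([k])^a\le K$ for $0\le a\le b-1$.

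Gr\"onwall's inequality gives $n_{b-1}(s)\le Ke^{s/b}$. If $1\le a\le b-1$ and $n_a(s)\le\kappa Ke^{s/b}$ for some $\kappa\ge1$, then integrating $n_{a-1}'\le n_a/a$ gives $n_{a-1}(s)\le(b/a)\kappa Ke^{s/b}$. Thus
\[
n_0(s)\le\frac{b^{b-1}}{(b-1)!}\,Ke^{s/b}\le e^{(b-1)\ell+s/b},
\]
where we used $b^{b-1}/(b-1)!=\prod_{j<b}(1+1/j)^j\le e^{b-1}$. For $s>0$, choose $b=\lceil\sqrt{s/\ell}\,\rceil$, which makes the exponent at most $2\sqrt{\ell s}$. Finally, Lemma~\ref{lem:fluid} gives $\P[T_i>t_i(s)]\le m_0(s)$.
\end{proof}

\subsection{Choosing the profile}\label{sec:choose}

Let $Z\sim\Exp(1)$. If a profile's targets were met exactly, its cost would be
\[
\Phi(t)=\sum_i\lambda_i\,\E[C_i(t_i(Z))].
\]
This is a continuous convex function of $(w(0),w(1),\ldots)$ on the compact convex set $\mathcal P^{\mathbb N}$. \emph{Our policy} is the profile policy of a minimizer of $\Phi$.

\begin{lemma}[Value of the convex program]\label{lem:value}
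$\min\Phi\le e^{2\ell-1}\,\OPT$.
\end{lemma}

\begin{proof}
Take any index policy, and let $t$ be the profile from Lemma~\ref{lem:profile}. Fix $d\ge0$ and let $s=t_i^{-1}(d)$. By \eqref{eq:w} and \eqref{eq:cvar},
\[
d+1/\mu\le t_i(s+1)\le d+e^{s+1}\,\E(T_i-d)^+.
\]
Using \eqref{eq:w} again,
\[
\E(t_i(Z)-d)^+\le\frac{e^{-s}}{\mu(1-\rho)^2}\le\frac e{(1-\rho)^2}\,\E(T_i-d)^+=e^{2\ell-1}\,\E(T_i-d)^+.
\]
Each $C_i$ is a non-negative mixture of the functions $(\,\cdot-d)^+$, so $\Phi(t)\le e^{2\ell-1}\cost$.
\end{proof}

We measure the steepness of the costs by
\begin{equation}\label{eq:L}
L=\max\Big\{0,\ \ln\frac M\OPT\Big\},\qquad\text{where}\quad M=\sum_i\lambda_i\,\E\Big[C_i\Big(\frac{2Z}{\mu(1-\rho)^2}\Big)\Big].
\end{equation}
For example, if every $c_i\le H$, then $M\le2H/(1-\rho)^2$.

\begin{corollary}\label{cor:main}
Suppose that all classes have the same service rate. Our policy satisfies
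\[
\cost\le e^{\,2\ell+\sqrt{8\ell L}}\ \OPT,
\]
where $\OPT$ is the optimum over index policies. If the delay costs have degree at most $p$, meaning that $C_i(at)\le a^pC_i(t)$ for all $a\ge1$, then $\cost\le e^{(2+4\sqrt p)\ell}\,\OPT$.
\end{corollary}

\begin{proof}
Let $\Psi(s)=\sum_i\lambda_iC_i(t_i(s))$. Then $\int_0^\infty e^{-s}\Psi'=\Phi\le e^{2\ell}\OPT$ and $\int_0^\infty e^{-s/2}\Psi'=\E\Psi(2Z)\le M$. For $0<\delta\le1$ we have $2\sqrt{\ell s}\le2\ell/\delta+\delta s/2$. Theorem~\ref{thm:achieve} and H\"older's inequality give
\[
\cost\le\int_0^\infty e^{-s+2\sqrt{\ell s}}\,\Psi'(s)\,ds\le e^{2\ell/\delta}\,\Phi^{1-\delta}M^\delta\le e^{2\ell/\delta+2\ell(1-\delta)+\delta L}\,\OPT.
\]
Take $\delta=\min\{1,\sqrt{2\ell/L}\}$ to get the first claim.

A response time is at least the job's size, so $\OPT\ge\sum_i\lambda_i\E[C_i(Z/\mu)]$. For costs of degree at most $p$, this gives $M\le(2/(1-\rho)^2)^p\,\OPT$. Hence $L\le2\ell p$, which proves the second claim.
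\end{proof}

The proof used only $\Phi\le e^{2\ell}\OPT$. Replacing all $w(n)$ with $n\ge2L$ by a fixed point of $\mathcal P$ raises $\Phi$ by at most $e^{-L}M\le\OPT$. So a convex program in $k\lceil2L\rceil$ variables suffices. Linear optimization over its feasible set requires only sorting, by \eqref{eq:greedy}.

\section{The Exact Index for Two Classes}\label{sec:two}

Now let $k=2$, with arbitrary $\mu_1$ and $\mu_2$. A \emph{head-of-line policy} is a non-idling policy that serves each class in FCFS order and bases its decisions on the history of the ages of the oldest jobs. Every non-decreasing index policy is of this kind.

Such a policy has not observed the arrivals behind the oldest jobs, so these arrivals are Poisson. It therefore controls the R-MAB of \cite[Theorem~1]{li}, which we recall.
\begin{itemize}
\item \emph{State.} The age of the oldest class $i$ job is $y_i$. If $y_i<0$, the class is empty and its next job arrives after time $-y_i$.
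\item \emph{Transitions.} Each $y_i$ grows at rate 1. While class $i$ is served, $y_i$ also drops, at rate $\mu_i$, by an amount $E_i\sim\Exp(\lambda_i)$.
\item \emph{Cost rate.} It is $\theta(y)=\sum_{i:\,y_i\ge0}\big(c_i(y_i)+\lambda_iC_i(y_i)\big)$.
\end{itemize}

A decision is needed only on $Q=[0,\infty)^2$. A Borel \emph{region} $R\subseteq Q$ defines the policy that serves class 1 on $R$ and class 2 on $Q\setminus R$. The region is \emph{monotone} if it is closed within $Q$ under raising $y_1$ and lowering $y_2$. A \emph{run} lasts from the present until the first departure at which the server changes class.

With $e_1,e_2$ the unit vectors and $\one=(1,1)$, define
\[
\Delta(y)=\mu_1c_1(y_1)-\mu_2c_2(y_2),\qquad S_iJ(y)=\E[J(y-E_ie_i)],\qquad G_i=\mu_i(S_i-I).
\]
Functions are extended by zero outside their domain. We write $D^\pm=\max\{\pm D,0\}$.

\begin{theorem}[Optimal index for two classes]\label{thm:two}
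Let $k=2$, with arbitrary service rates.
\begin{enumerate}
\item[(a)] The equation
\begin{equation}\label{eq:D}
D_T(y)=\int_0^T\big(\Delta+G_1D^+_{T-s}-G_2D^-_{T-s}\big)(y+s\one)\,ds,\qquad y\in Q,\ T\ge0,
\end{equation}
has a unique locally bounded solution, and $D=\lim_{T\to\infty}D_T$ exists. The region $R^*=\{D>0\}$ is monotone. Its policy is a non-decreasing index policy, and is optimal among all head-of-line policies.
\item[(b)] For a monotone region $R$, let $D^R(y)$ be the expected integral of $\Delta$ over a run of its policy started at $y$. If $D^R\ge0$ on $R$ and $D^R\le0$ on $Q\setminus R$, then this policy is optimal among head-of-line policies. The region $R^*$ satisfies this condition.
\end{enumerate}
\end{theorem}

Part (b) says that the right rule is the generalized $c\mu$ rule averaged over the coming run. In two basic cases the average is explicit.

\begin{corollary}\label{cor:two}
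For $k=2$, the index $V_i(t)=\mu_i\E[c_i(t+X)]$ is optimal among head-of-line policies in each of the following cases.
\begin{enumerate}
\item[(a)] Deadlines: $\mu_ic_i(t)=h_i1_{\{t\ge d_i\}}$ with $h_1\ge h_2>0$, and $X\sim\Exp(\mu_1-\lambda_1)$.
\item[(b)] Affine costs: $\mu_ic_i(t)=\alpha_i+b_it$ with $b_1\ge b_2\ge0$ and $b_1>0$, and $X\sim\Exp\big(\mu_1-\lambda_1(1-b_2/b_1)\big)$.
\end{enumerate}
\end{corollary}

Both proofs are in Appendix~\ref{app:two}. In case (b), $b_2=0$ gives the Whittle index and $b_2=b_1$ gives the generalized $c\mu$ rule.

\section{Comparison with Existing Policies}\label{sec:compare}

We return to a common service rate. Differentiating \eqref{eq:whittle} shows that a class $i$ job needs time at least $1/(\mu-\lambda_i)$ to raise $\ln W_i$ by one. This is the constraint of $\mathcal P$ for the set $\{i\}$. The Whittle index does not enforce the constraints for larger sets, and the omission can be expensive.

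\begin{proposition}[Loss of the earlier indices]\label{prop:bad}
Let $\mu=4$, $\lambda_1=\lambda_2=\lambda_3=1$, $c_1=c_2=c$ and $c_3\equiv1$. Under the generalized $c\mu$ rule, Aalto's index and the Whittle index:
\begin{enumerate}
\item[(a)] if $c(t)=H\,1_{\{t\ge\frac12\ln H\}}$ with $H>1$, then $\cost\ge\frac13H^{1/6}\,\OPT$;
\item[(b)] if $c(t)=(2t)^{p-1}/(p-1)!$ with an integer $p\ge2$, then $\cost\ge\frac16(3/2)^{(p-1)/3}\,\OPT$.
\end{enumerate}
\end{proposition}

By Corollary~\ref{cor:main}, the corresponding factors for our policy are at most $e^{O(1+\sqrt{\ln H})}$ and $e^{O(\sqrt p)}$.

\begin{proof}
In both cases $\E[c(\Exp(2))]=1$. Serving classes 1 and 2 together in FCFS order, ahead of class 3, costs 1 for those two classes and 2 for class 3. So $\OPT\le3$.

Define $a$ by $e^{-3a}=\E[c(\Exp(3))]$. Then $e^a=H^{1/6}$ in (a) and $e^a=(3/2)^{(p-1)/3}$ in (b). For $t<a$ we have $W_1(t)\le\mu e^{3(t-a)}<\mu=W_3$. The other two indices are no larger for classes 1 and 2, and also equal $\mu$ for class 3. Under all three policies, then, a class 1 job stays behind every job it found on arrival until it reaches age $a$. The work present just after its arrival is $\Exp(1)$, so $\P[T_1>a]\ge e^{-a}$.

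Classes 1 and 2 have the same index, so $q_1=q_2$. Applying \eqref{eq:mrl} to $B=\{1,2\}$ gives $\E(T_1-d)^+\ge\frac12e^{a-2d}$ for $d\ge a$. Hence
\[
\cost\ge e^a\int_{[a,\infty)}e^{-2d}\,dc(d).
\]
The integral equals 1 in (a). In (b) it is the probability that a $\mathrm{Gamma}(p-1)$ variable exceeds $2a<0.28(p-1)$, which is at least $1/2$.
\end{proof}

The loss persists when all three delay costs are multiples of $t^p$. In (b), replace $c_3$ by $c_3(t)=(2t/K)^{p-1}/(p-1)!$, and lower $\lambda_3$ and the horizon as needed for the decay rates to be comparable; we do not rely on this variant. Accordingly, the figure quoted in the introduction should be read as a statement about $\cost^{1/p}$ for delay costs of degree at most $p$, which is narrower than the wording there. What we prove is that in example (b) the ratio $(\cost/\OPT)^{1/p}$ has lower limit at least $(3/2)^{1/3}>1.14$ for the earlier indices, and tends to 1 for our policy. We make no claim about the earlier indices when every class has exactly the same degree.

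\section{Discussion on Optimality}

Our guarantees compare index policies with index policies. This restriction cannot be removed, because a policy that counts waiting jobs can violate \eqref{eq:law}.

\begin{theorem}[The price of using an index]\label{thm:gap}
There is a two-class queue with a common service rate and load below $1/2$ with the following property. For every $\kappa$ there are deadline holding costs for which every index policy, monotone or not, costs more than $\kappa$ times as much as some non-anticipating policy.
\end{theorem}

\begin{proof}
Let $\mu=1$, $\lambda_1=\varepsilon\le1/10$ and $\lambda_2=1/4$. For $d>\tau>0$, take
\[
c_1(t)=e^{(1-\varepsilon)(d-\tau)}1_{\{t\ge d\}},\qquad c_2(t)=1_{\{t\ge\tau\}}.
\]

\emph{Index policies.} Apply Theorem~\ref{thm:law} with $s_2=(\frac34-\varepsilon)\tau$ and $s_1=s_2+(1-\varepsilon)(d-\tau)$. The right side of \eqref{eq:law} equals $f([2])+\lambda_1d+\lambda_2\tau$. By \eqref{eq:cvar}, the left side is at most $\lambda_1d+\lambda_2\tau+e^{s_2}\cost$. Hence
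\begin{equation}\label{eq:gap}
\OPT\ge\tfrac13\,e^{-(3/4-\varepsilon)\tau}.
\end{equation}

\emph{A better policy.} Let $B$ be the length of a busy period and $N$ its number of jobs. There is an absolute constant $K$ with $\P[B\ge K\tau]=O(e^{-2\tau})$. Put $m=\lceil2\tau/\ln(1/\varepsilon)\rceil$. Since $(K\tau)^m/m!\le(\frac12eK\ln(1/\varepsilon))^m$, we can fix $\varepsilon$ so small that $(K\tau)^m/m!=O(e^{\tau/10})$. From here on, constants do not depend on $\tau$ or $d$.

Serve each class in FCFS order, and begin each busy period with priority to class 2. Raise an \emph{alarm} when the busy period has lasted $K\tau$, or when its $(m+1)$st class 1 job arrives. After an alarm, give priority to class 1 until the system empties. Then
\[
\P[\text{alarm}]\le\P[B\ge K\tau]+(\varepsilon K\tau)^m/m!=O(e^{-1.9\tau}).
\]
We bound the expected cost per busy period.

Without an alarm, class 2 fares as it does under strict priority, where its response time is $\Exp(3/4)$. This contributes $O(e^{-3\tau/4})$. With an alarm, class 2 contributes at most $\E[NB;\text{alarm}]=O(e^{-0.95\tau})$, by Cauchy--Schwarz.

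At most $m+1$ class 1 jobs arrive up to the alarm, and they all leave within $K\tau$ plus their total size. Their expected cost is at most
\[
(m+1)\,e^{(1-\varepsilon)d}\,\E\big(K\tau+\mathrm{Gamma}(m+1)-d\big)^+,
\]
which tends to zero as $d\to\infty$. Choose $d$ so that it is below $e^{-\tau}$.

After the alarm, class 1 is an M/M/1 queue by itself. An ordinary busy period of that queue has expected cost $F=(1-\varepsilon)^{-2}e^{-(1-\varepsilon)\tau}$, and reaches $j$ jobs with probability $(1-\varepsilon)\varepsilon^{j-1}/(1-\varepsilon^j)\ge\varepsilon^j$. By the strong Markov property, if $j\le m+1$ class 1 jobs are present at the alarm, then those that arrive before class 1 next empties have expected cost at most $\varepsilon^{-j}F$. Each later class 1 busy period has expected cost $F$, and on average there are at most $\E N\le2$ of them. The total is at most
\[
\big(\varepsilon^{-(m+1)}\P[\text{alarm}]+2\big)F=O(e^{-0.8\tau}).
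\]
Thus the policy has cost $O(e^{-3\tau/4})$. Compare with \eqref{eq:gap} and let $\tau\to\infty$.
\end{proof}

\section{Conclusion}

With a common service rate, the polytope of mean response times also governs the response time tails of index policies. This identifies the best index, at a fixed load, up to a factor that is subexponential in $L$. With two classes, the best non-decreasing index can be found exactly, whatever the service rates.

Three questions remain. We do not know the analogue of \eqref{eq:law} for unequal service rates. We do not know whether a finer convex program gives a factor independent of $L$. And in view of Theorem~\ref{thm:gap}, we would like to know which simple statistics, beyond ages, suffice to approach the unrestricted optimum.

\appendix
\section{Proofs for Section~\ref{sec:two}}\label{app:two}

Departures from the two classes commute, so the advantage of one action over the other satisfies a closed equation. Recursions of this kind are classical for two-armed bandits \cite{bf}.

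\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{Reduction to one busy period.} The busy periods, and the law of the state at which they begin, do not depend on the policy. Start from a state in $Y=\{y:\max_iy_i\ge0\}$. The moments of the remaining busy period are bounded by polynomials in $\max_iy_i$. The same is therefore true of its cost, uniformly over policies. By the renewal-reward theorem, it suffices to minimize the expected cost until the state leaves $Y$. These moment bounds also justify the limits and the uses of Dynkin's formula below.

\emph{An identity.} For a function $J$ on $Y$, let $D[J]$ be the restriction of $G_2J-G_1J$ to $Q$. For a region $R$, let $H^RJ(y)=G_iJ(y)$, where $i$ is the class that its policy serves at $y$. Then
\[
H^RJ=G_2J-1_RD[J]\ \text{ on }\{y_2\ge0\},\qquad H^RJ=G_1J+1_{Q\setminus R}D[J]\ \text{ on }\{y_1\ge0\}.
\]
At a point of $Q$, apply $G_1$ to the first formula and $G_2$ to the second. We have $G_1G_2=G_2G_1$, and integration by parts gives $G_i\theta=-\mu_ic_i(y_i)$ on $Q$. Hence
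\begin{equation}\label{eq:commute}
(G_2-G_1)(\theta+H^RJ)=\Delta+G_1\big(1_RD[J]\big)+G_2\big(1_{Q\setminus R}D[J]\big)\qquad\text{on }Q.
\end{equation}
Let $HJ$ be the minimum of $G_iJ$ over the non-empty classes. It equals $H^RJ$ for $R=\{D[J]>0\}$.

\emph{Optimality of $R^*$.} Consider
\begin{equation}\label{eq:J}
J_T(y)=\int_0^T(\theta+HJ_{T-s})(y+s\one)\,ds,\qquad y\in Y.
\end{equation}
On each set $\{\max_iy_i+T\le b\}$, both \eqref{eq:D} and \eqref{eq:J} are Volterra equations with bounded data, and their operators are Lipschitz in the supremum norm. So Picard iteration converges to a unique solution of each. By \eqref{eq:commute}, $D_T=D[J_T]$.

By Dynkin's formula, $J_T$ is the least expected cost until time $T$ or the end of the busy period, whichever comes first. Thus $J_T$ increases to a polynomially bounded limit $J$, and $D_T\to D=D[J]$. Passing to the limit gives
\begin{equation}\label{eq:hjb}
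J(y)=J(y+t\one)+\int_0^t(\theta+HJ)(y+s\one)\,ds.
\end{equation}
By Dynkin's formula again, a policy that serves class $i(t)$ at time $t$ has expected busy-period cost
\begin{equation}\label{eq:verify}
J(y)+\E\int(G_{i(t)}J-HJ)(y(t))\,dt.
\end{equation}
The integrand is non-negative, and it vanishes for $R^*$.

\emph{Monotonicity of $R^*$.} Let $\bar\mu=\max\{\mu_1,\mu_2\}$. An integrating factor turns \eqref{eq:D} into
\[
D_T(y)=\int_0^Te^{-\bar\mu s}\Big(\Delta+(\mu_1S_1+\bar\mu-\mu_1)D_{T-s}^+-(\mu_2S_2+\bar\mu-\mu_2)D_{T-s}^-\Big)(y+s\one)\,ds.
\]
Suppose that $D_{T-s}$ is non-decreasing in $y_1$ and non-increasing in $y_2$. Then so is each of the three terms of the integrand, taken with its sign. The extension by zero is harmless here, because $D^\pm_{T-s}\ge0$. All Picard iterates started from zero therefore have this property. So do $D_T$ and $D$, and hence $R^*$ is monotone.

\emph{Monotone regions are index policies.} Let $\omega$ be the $\Exp(1)$ law. For a monotone $R$, put
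\[
V_1(t)=\omega[0,t]+\omega\{u:(t,u)\in R\},\qquad V_2(t)=\omega[0,t]+\omega\{u:(u,t)\notin R\}.
\]
On $R$ we have $V_1(y_1)\ge\omega[0,y_1]+\omega[0,y_2]\ge V_2(y_2)$, and on $Q\setminus R$ both inequalities are reversed. Both functions are strictly increasing, so ties form a Lebesgue-null set of age pairs. With Poisson arrivals, ties almost surely occupy a null set of times. This proves (a).

\emph{Part (b).} The expected busy-period cost $J^R$ of a monotone region satisfies \eqref{eq:hjb} with $H^R$ in place of $H$. Apply $G_2-G_1$ to this equation and use \eqref{eq:commute}. By monotonicity, the last term of \eqref{eq:commute} vanishes on $R$, and the middle term vanishes on $Q\setminus R$. What remains is the backward equation for the process killed at the end of the run, with reward rate $\Delta$. Hence $D[J^R]=D^R$.

The sign condition now says that $H^RJ^R=HJ^R$. So \eqref{eq:verify} holds with $J^R$ in place of $J$, and $R$ is optimal. Finally $J^{R^*}=J$, so $D^{R^*}=D$ has the required signs.
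\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
We check Theorem~\ref{thm:two}(b). We use one standard fact: in an FCFS M/M/1 queue with rates $\lambda$ and $\mu$, the age of the oldest job at a random busy instant is $\Exp(\mu-\lambda)$. Let $\gamma$ be the rate of $X$.

(a) Put $t^*=d_1-\gamma^{-1}\ln(h_1/h_2)$. The region $\{V_1\ge V_2\}$ is
\[
R=\{y\in Q:\ y_1\ge t^*-(d_2-y_2)^+\}.
\]
Start with $y_1\ge t^*$, and consider the period until $y_1$ first falls below its initial value. This is an M/M/1 busy period, spent in $R$, over which the average of $\mu_1c_1$ is $V_1(y_1)\ge h_2$. So the expected integral of $\Delta$ over it is non-negative. At the remaining points of $R$ we have $y_2<d_2$, so $\Delta\ge0$. Ageing never leaves $R$, so a run from $R$ splits into periods of these two kinds, and $D^R\ge0$ on $R$.

Outside $R$ we have $y_1<d_1$, so $\Delta\le0$. Ageing can enter $R$ only at points with $y_1=t^*$ and $y_2\ge d_2$. From such a point the run is a single period of the first kind, and $D^R=0$. Thus $D^R\le0$ outside $R$.

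Ties have positive measure only if $h_1=h_2$, at states where both oldest jobs are overdue. In that case we show that their resolution does not affect the cost. The index ranks overdue jobs first and all other jobs by earliest deadline. So the total overdue work is the same however overdue jobs are ordered among themselves. By memorylessness, the cost is $h_1$ times the mean of this work.

(b) Let $v(y)=V_1(y_1)-V_2(y_2)=\Delta(y)+(b_1-b_2)/\gamma$, and let $R=\{v\ge0\}$. If $b_1=b_2$, then a run stays on its own side of the line $\Delta=0$, and the sign condition is immediate.

Now let $b_1>b_2$. While class 1 is served, $v/(b_1-b_2)$ grows at rate 1 and drops by $\Exp(\lambda_1(1-b_2/b_1))$ amounts at rate $\mu_1$. From $y\in R$, the period until $v$ falls below $v(y)$ is therefore an M/M/1 busy period. During it, $y_1$ stays at or above its initial value, so the state stays in $R$. The average of $v$ over this period is $v(y)+(b_1-b_2)/\gamma$, so the average of $\Delta$ is $v(y)\ge0$. Splitting a run into such periods shows that $D^R\ge0$ on $R$, with equality on the line $v=0$.

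Outside $R$ we have $\Delta<0$, and ageing enters $R$ only through this line. Thus $D^R\le0$ outside $R$.
\end{proof}

\end{document}
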